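# Sharp Approximation-Generalization Trade-offs under Partial and Approximate Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetries built into a learning model often hold only up to an error $\epsilon$, and only on a fraction $\lambda$ of a group $G$. Petrache and Trivedi bounded the generalization error of such models by $\epsilon+(n\lambda)^{-1/d_0}$, where $d_0>2$ is the dimension of the orbit space, and combined this with an approximation bound. We find the true order of the error for every compact connected Lie group, uniformly in $\epsilon$, $\lambda$ and the sample size $n$. For Lipschitz models on a $d$-dimensional space with free orbits, it is

$$\min\{\epsilon,n^{-1/d}\}+\max_j\left(\frac{\min\{1,\epsilon^j/\lambda\}}{n}\right)^{1/(d_0+j)},$$

where $j$ ranges over the codimensions of the closed subgroups of $G$. The set of symmetries needs no structure, and each hypothesis may have its own. We also determine the least performance error achievable by any model class on data with a given amount of symmetry. Finally, we correct the earlier approximation bound. The main tool is a growth inequality for approximate stabilizers, proved using Urysohn width.

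## 1 Introduction

A model that respects the symmetries of its task should need fewer samples. Real symmetries are seldom exact, so many architectures relax them, by tolerating an equivariance error [3] or by learning which transformations to respect [2]. Two numbers describe the relaxation: the tolerated error $\epsilon$, and the fraction $\lambda$ of the group on which the error is at most $\epsilon$.

Petrache and Trivedi [1] asked how these numbers control performance. For a group of dimension $k\ge1$, their main result [1, Thm. 6.1] bounds the sum of the generalization and approximation errors by a multiple of

$$n^{-1/2}+\epsilon+(n\lambda)^{-1/d_0}+(C\lambda^{1/k}-\epsilon)_+^2. \tag{1.1}$$

All hypotheses must share one set of symmetries, and the space must split metrically into this set and a set of representatives. No lower bound is proved.

The bound (1.1) does not use the fact that approximate symmetries can be composed. A product of $m$ symmetries with error $\epsilon$ has error at most $m\epsilon$, and such products fill much more than a fraction $\lambda$ of the group. This helps generalization and harms approximation. We show that the closed subgroups of $G$ govern both effects.

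Our contributions are the following.

- We determine the worst-case generalization error up to constant factors, for all $\epsilon,\lambda,n$ (Theorem 4.3). The rate never exceeds the generalization part of (1.1), and it can equal the rate for exact equivariance when (1.1) is vacuous. The upper bound covers all partially equivariant Lipschitz hypotheses at once, so the symmetries may be learned from the sample.
- We bound the approximation error by the equivariance error of the data, and prove lower bounds (Section 5). These show that the last term of (1.1) is not valid in general.
- We find the optimal trade-off, with a lower bound that holds for every model class (Theorem 6.1).

## 2 Related Work

For exact symmetry, the gain comes from passing to the orbit space [4]. Rates are known for kernel regression [6] and for Lipschitz test functions [5, 7]. In the latter case the rate is $n^{-1/d_0}$, which is the limit of our formula as $\epsilon\to0$. Christie and Aston [8] treat regression functions that are invariant under an unknown closed subgroup.

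For inexact symmetry, [9] bounds the bias of data augmentation by a Wasserstein distance, and [10] uses covers in a pseudometric induced by a given set of transformations. More recently, [11] studies augmentation by a small random subset of a known group, and [12, 13] choose the amount of symmetry within a finite lattice or a family of symmetry levels. To our knowledge, (1.1) is still the best general bound in terms of $(\epsilon,\lambda)$.

Our growth inequality is related to lower bounds for product sets. Kemperman [14] proved $\mu(AB)\ge\min\{1,\mu(A)+\mu(B)\}$ for nonempty compact subsets of a compact connected group. Jing, Tran and Zhang [15] for $SO(3)$, and Machado [16] in general, proved $\mu(A^2)\ge(2^\kappa-o(1))\mu(A)$ for small sets, where $\kappa$ is the least positive codimension of a closed subgroup. We need all the codimensions, and a constant that does not degrade over many scales.

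Our proof combines the width theorem of Liokumovich, Lishak, Nabutovsky and Rotman [17, 18] with the method of Goto's proof [19] of Yamabe's theorem on arcwise connected subgroups. The entropy estimate adds a finite-automaton encoding, in the spirit of the Myhill–Nerode theorem, to the classical method of [20]. The use of a finite net to balance entropy against accuracy is also classical [21].

## 3 Preliminaries

### 3.1 The learning setup

**Group actions.** Let $G$ be a compact connected Lie group of dimension $k\ge1$, with identity $e$ and Haar probability measure $\mu$. Fix a bi-invariant Riemannian distance $\mathsf d_G$ of diameter $1$, and write $|g|=\mathsf d_G(e,g)$. Put

$$J=\{k-\dim H:\ H\text{ a closed subgroup of }G\},\qquad \kappa=\min(J\setminus\{0\}).$$

The group acts by isometries on a compact metric space $(\mathcal X,\mathsf d)$. The label space $\mathcal Y$ is the closed unit ball of a nonzero finite-dimensional orthogonal representation of $G$. The trivial representation gives invariant learning. We assume $\mathsf d(gx,x)+|gy-y|\le L|g|$ for all $g,x,y$.

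**Errors.** Hypotheses are measurable maps $h:\mathcal X\to\mathcal Y$, with loss $\ell_h(x,y)=|h(x)-y|^2$. Let $P$ denote expectation under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and $P_n$ the average over $n\ge2$ i.i.d. samples. Let $y^*$ be a version of the regression function. For a class $\mathcal F$, set

$$\mathsf{GenErr}(\mathcal F)=\sup_{h\in\mathcal F}(P-P_n)\ell_h,\qquad \mathsf{AppErr}(\mathcal F)=\inf_{h\in\mathcal F}\mathbb E|h(X)-y^*(X)|^2,$$

and $\mathsf{PerfErr}=\mathsf{GenErr}+\mathsf{AppErr}$. For deterministic labels these are the quantities of [1].

**Conditions on the space.** Fix $d_0>2$ and put $d=d_0+k$. We assume (A1) throughout, and (A2) only for lower bounds.

- **(A1)** For each $t\in(0,1]$ there is a set $\mathcal X_t$ of at most $Ct^{-d_0}$ points such that every $x\in\mathcal X$ is within $t$ of $G\mathcal X_t$.
- **(A2)** The number $d_0$ is an integer, and there is a bi-Lipschitz embedding $\Psi:G\times[0,1]^{d_0}\to\mathcal X$ with $\Psi(g'g,z)=g'\Psi(g,z)$. The set $\Psi(G\times[\frac14,\frac34]^{d_0})$ lies in the interior of the image.

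Both hold for $G\times[0,1]^{d_0}$ and for point clouds under rotations (Appendix B). Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on the spaces and actions. They never depend on $\epsilon,\lambda,n$ or $\mathcal D$.

### 3.2 Relaxed equivariance

**Stabilizers.** Write $h^g(x)=g^{-1}h(gx)$. This is a right action by sup-norm isometries. Following [1], define

$$\mathsf{ee}(h,g)=\|h^g-h\|_\infty,\qquad \mathsf{Stab}_\epsilon(h)=\{g:\mathsf{ee}(h,g)\le\epsilon\}.$$

In [1] the error is measured on $\ell_h$. That version lies between $2\,\mathsf{ee}$ and $4\,\mathsf{ee}$, because

$$\sup_{|y|\le1}\big||v-y|^2-|v'-y|^2\big|=\big||v|^2-|v'|^2\big|+2|v-v'|.$$

The choice therefore affects only constants.

**Model classes.** For $\epsilon,\lambda\in(0,1]$, let

$$\mathcal H_{\epsilon,\lambda}=\{h:\mathcal X\to\mathcal Y\ \text{ 1-Lipschitz}:\ \mu(\mathsf{Stab}_\epsilon(h))\ge\lambda\}.$$

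This is the union of all 1-Lipschitz classes whose common $\epsilon$-stabilizer has density at least $\lambda$.

**Lengths.** A *length* is a continuous function $\rho:G\to[0,\infty)$ with $\rho(e)=0$, $\rho(g^{-1})=\rho(g)$ and $\rho(gg')\le\rho(g)+\rho(g')$. Put $V_\rho(t)=\mu\{\rho\le t\}$. If $h$ is 1-Lipschitz, then $\rho=\mathsf{ee}(h,\cdot)$ is a length with $\rho(g)\le L|g|$, and $V_\rho(t)$ is the density of $\mathsf{Stab}_t(h)$.

## 4 Sharp PAC bounds for partially equivariant hypotheses

We first describe how the density of a stabilizer increases with the tolerated error. All proofs are in Appendix A.

**Theorem 4.1.** *There is $c=c(G,L)>0$ with the following property. For every length $\rho\le L|\cdot|$ and every $t\in(0,1]$, there is $j\in J$ such that*

$$V_\rho(t)\ge c\,t^j\qquad\text{and}\qquad V_\rho(t)\ge c\,(t/u)^j\,V_\rho(u)\quad\text{for all }0<u\le t.$$

The same $j$ occurs in both inequalities. A small $j$ means that the stabilizer is large, and a large $j$ means that it has grown quickly.

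The theorem leads to the metric entropy of $\mathcal H_{\epsilon,\lambda}$. Define

$$b_j=\min\{1,\epsilon^j/\lambda\},\qquad K(t)=\begin{cases}t^{-k},&t<\epsilon,\\ \max_{j\in J}b_jt^{-j},&t\ge\epsilon,\end{cases}\qquad \Phi(t)=t^{-d_0}K(t).$$

On $(0,1]$ the function $K$ is nonincreasing, and $1\le K(t)\le t^{-k}$.

**Proposition 4.2.** *There are constants $c,C,C_1$ such that, for $t\in(0,1]$, the class $\mathcal H_{\epsilon,\lambda}$ can be split into at most $\exp(C\Phi(t))$ sets of sup-norm diameter at most $C_1t$. Under (A2), it contains at least $\exp(c\Phi(t))$ maps at mutual distance at least $ct$.*

For $s\in\{0,2\}$, define the rate

$$R_s=\max\left\{\min\{\epsilon,n^{-1/(d+s)}\},\ \max_{j\in J}\left(\frac{b_j}{n}\right)^{1/(d_0+j+s)}\right\}. \tag{4.1}$$

**Theorem 4.3.** *For every $\mathcal D$, we have $\mathbb E\,\mathsf{GenErr}(\mathcal H_{\epsilon,\lambda})\lesssim R_0$. Under (A2),*

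$$\sup_{\mathcal D}\mathbb E\,\mathsf{GenErr}(\mathcal H_{\epsilon,\lambda})\asymp R_0.$$

*The lower bound holds with deterministic labels, for a finite subclass whose common $\epsilon$-stabilizer has density at least $\lambda$.*

Thus the rate is also sharp for the classes of [1]. In the worst case, letting each hypothesis choose its own symmetries costs only a constant factor.

The term indexed by $j$ in $R_0$ is at most the weighted geometric mean

$$\epsilon^{j/(d_0+j)}\big((n\lambda)^{-1/d_0}\big)^{d_0/(d_0+j)}.$$

Comparing also $R_2^2$ with $R_0$ term by term, we get

$$R_2^2\le R_0\le\max\{\epsilon,(n\lambda)^{-1/d_0}\}. \tag{4.2}$$

The formula also tells us when relaxed equivariance generalizes as well as exact equivariance. As $n\to\infty$,

$$R_0\lesssim n^{-1/d_0}\quad\Longleftrightarrow\quad\epsilon\lesssim\lambda^{1/\kappa}n^{-1/d_0}. \tag{4.3}$$

Necessity comes from the term $j=\kappa$. For sufficiency, the condition gives $\epsilon\lesssim n^{-1/d_0}$ and $b_j\lesssim n^{-j/d_0}$ for all $j\in J$.

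## 5 Approximation error under mismatched equivariance

We now bring in the symmetry of the data. For a 1-Lipschitz target $y^*$, its equivariance error at density $\lambda$ is

$$\epsilon^*=\min\{u\ge0:\mu(\mathsf{Stab}_u(y^*))\ge\lambda\}.$$

Since $\mathsf{ee}(y^*,g)\le L|g|$, we always have $\epsilon^*\le C\lambda^{1/k}$.

**Proposition 5.1.** *If $y^*$ is 1-Lipschitz, then*

$$\mathsf{AppErr}(\mathcal H_{\epsilon,\lambda})\lesssim\left(\frac{(\epsilon^*-\epsilon)_+}{\max\{\epsilon^*,\lambda^{1/\kappa}\}}\right)^2.$$

The denominator has no counterpart in (1.1). The next theorem shows that it is needed, even for discontinuous hypotheses.

**Theorem 5.2.** *Assume (A2). Let $j\in J\setminus\{0\}$, $\epsilon_1\in(0,1]$ and $\epsilon\le c\min\{\epsilon_1,\lambda^{1/j}\}$. There is a distribution with deterministic labels and $y^*\in\mathcal H_{\epsilon_1,\lambda}$ such that*

$$\mathbb E|h(X)-y^*(X)|^2\ge c\min\{1,\epsilon_1^2\lambda^{-2/j}\}$$

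*for every measurable $h$ whose $\epsilon$-stabilizer contains a set of measure at least $\lambda$.*

With $j=\kappa$, Proposition 5.1 is sharp over targets in $\mathcal H_{\epsilon_1,\lambda}$ whenever $\epsilon\le c\min\{\epsilon_1,\lambda^{1/\kappa}\}$.

With $j=k$ and $\epsilon_1=1$, we cover the setting of [1, Thm. 5.2], where the target is an arbitrary Lipschitz map. The worst-case approximation error of $\mathcal H_{\epsilon,\lambda}$ is zero for $\epsilon\ge C\lambda^{1/k}$, and of order one for $\epsilon\le c\lambda^{1/k}$. Appendix C compares this with the bound stated in [1].

## 6 Discussion: The optimal trade-off

Combining the two preceding sections gives our main theorem.

**Theorem 6.1.** *Let $\epsilon,\lambda\in(0,1]$, $n\ge2$ and $\delta\in(0,1)$.*

*(a) For every $\mathcal D$ with 1-Lipschitz $y^*$, with probability at least $1-\delta$,*

$$\mathsf{PerfErr}(\mathcal H_{\epsilon,\lambda})\lesssim R_0+\left(\frac{(\epsilon^*-\epsilon)_+}{\max\{\epsilon^*,\lambda^{1/\kappa}\}}\right)^2+\sqrt{\frac{\log(1/\delta)}n}.$$

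*The bound holds in expectation without the last term.*

*(b) There is a finite class $\mathcal F_n\subset\mathcal H_{\epsilon,\lambda}$, independent of $\mathcal D$, for which (a) holds with $R_2^2$ in place of $R_0$.*

*(c) Under (A2), both rates are optimal. With suprema over distributions such that $y^*\in\mathcal H_{\epsilon,\lambda}$, and the infimum over all model classes,*

$$\sup_{\mathcal D}\mathbb E\,\mathsf{PerfErr}(\mathcal H_{\epsilon,\lambda})\asymp R_0,\qquad\inf_{\mathcal F}\sup_{\mathcal D}\mathbb E\,\mathsf{PerfErr}(\mathcal F)\asymp R_2^2.$$

*The lower bounds use only finitely supported distributions with deterministic labels.*

Parts (b) and (c) give a precise form of the principle, put forward in [1], that the symmetry of a model should match that of its data. A class with the same parameters $(\epsilon,\lambda)$ as the data attains the least possible worst-case error, up to a constant. The competing classes need not be equivariant or Lipschitz.

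## 7 Concluding Remarks

The worst-case value of a relaxed symmetry depends on the group through the codimensions of its closed subgroups. The following questions remain open.

- (*Intermediate misspecification*) Our two approximation bounds need not match when $\epsilon$ is comparable to $\epsilon^*$, or when $\lambda^{1/\kappa}\lesssim\epsilon<\epsilon^*$.
- (*Actions without free orbits*) The upper bounds still hold, but they may not be sharp.
- (*Dependence on the group*) The constant in Theorem 4.1 comes from a compactness argument and is not explicit. We do not treat finite groups of growing order.

## A Proofs

### A.1 Proofs for Section 4

#### A.1.1 Proof of Theorem 4.1

We use two results from dimension theory.

**Width theorem** ([17, Thm. 1.6]; [18, Thm. 2.3]). Let $\mathrm{HC}_j$ denote the infimum of $\sum r_i^j$ over covers by balls of radii $r_i$. For each integer $j\ge1$ there is $\eta_j>0$ with the following property. If every ball of radius $R$ in a compact metric space has $\mathrm{HC}_j<\eta_jR^j$, then the space maps continuously to a finite simplicial complex of dimension at most $j-1$, with fibres of diameter at most $R$.

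**Lebesgue's covering theorem.** If a finite open cover of $[-1,1]^j$ has multiplicity at most $j$, then one of its members meets two opposite faces.

Let $\mathfrak g$ be the Lie algebra of $G$, with its invariant inner product.

**Lemma A.1.** *Let $\mathfrak l\subset\mathfrak g$ be a subalgebra of codimension $j$. Then $j\in J$. If $j\ge1$, there are $r>0$ and a continuous map $\Gamma:[-1,1]^j\to G$ such that, for $v\ne v'$, we have $\Gamma(v)^{-1}\Gamma(v')=\exp Z$ with*

$$|Z|=\mathsf d_G(\Gamma(v),\Gamma(v'))\ge\tfrac r2|v-v'|,\qquad\operatorname{dist}(Z,\mathfrak l)\ge\tfrac12|Z|.$$

*If $\mathfrak l$ is the Lie algebra of a closed subgroup $H$, we may also require $\exp Z\notin H$.*

*Proof.* The invariant inner product gives $\mathfrak l=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is compact semisimple and $\mathfrak z$ is the centre. By Weyl's theorem, $\mathfrak s$ generates a compact subgroup $S$ with finite centre. The closure of $\exp\mathfrak z$ is a torus commuting with $S$. Choose a subtorus $T$ of dimension $\dim\mathfrak z$. Then $S\cap T$ is finite, so $ST$ is a closed subgroup of dimension $\dim\mathfrak l$. Thus $j\in J$.

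Identify $\mathfrak l^\perp$ isometrically with $\mathbb R^j$, and set $\Gamma(v)=\exp(rv)$. Near the origin,

$$\log(\exp(-A)\exp B)=B-A+O\big((|A|+|B|)|B-A|\big).$$

This gives both inequalities for small $r$. The last claim holds because elements of $H$ near $e$ have their logarithms in $\mathfrak l$. ∎

The next lemma turns slow growth into a path of small $\rho$-diameter.

**Lemma A.2.** *For each $j\ge1$ there is $M_j$ with the following property. Let $\rho$ be a length and $\Gamma:[-1,1]^j\to G$ a continuous map. Suppose that*

$$V_\rho(u)>M_j(u/t)^jV_\rho(t)\quad\text{for some }0<u\le t.$$

*Then there is a path joining two opposite faces of the cube such that $\rho(\Gamma(v)^{-1}\Gamma(v'))\le t$ for all $v,v'$ on the path.*

*Proof.* Take $M_j=\max\{2^j,6^j/\eta_j\}$. Since $V_\rho(u)\le V_\rho(t)$, the hypothesis implies $u\le t/2$. Let $\bar G$ be the compact metric quotient of $G$ for the pseudodistance $\rho(g^{-1}g')$.

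In a ball of radius $t/2$, choose a maximal set of points at mutual distances greater than $2u$. Their closed $u$-balls are disjoint and lie in a ball of radius $t$. There are therefore at most $V_\rho(t)/V_\rho(u)$ such points. Their $3u$-balls cover the original ball, which consequently has

$$\mathrm{HC}_j\le(3u)^jV_\rho(t)/V_\rho(u)<\eta_j(t/2)^j.$$

The width theorem gives a map from $\bar G$ to a complex of dimension at most $j-1$, with fibres of diameter at most $t/2$. By compactness, each point of the complex has a neighbourhood whose preimage has diameter at most $t$. Refine these neighbourhoods to an open cover of multiplicity at most $j$.

Pull this cover back to the cube, replace its members by their connected components, and take a finite subcover. The multiplicity is still at most $j$, so one component meets two opposite faces. It is open and connected in the cube, hence path connected. ∎

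*Proof of Theorem 4.1.* It suffices to find $M\ge1$ such that every admissible pair $(\rho,t)$ has some $j\in J$ with

$$V_\rho(Mt)\ge t^j/M,\qquad V_\rho(u)\le M(u/t)^jV_\rho(t)\quad(0<u\le t). \tag{A.1}$$

Indeed, apply (A.1) at $t/M$, and use monotonicity of $V_\rho$ for $t/M<u\le t$. This gives the theorem with $c=M^{-k-1}$.

Suppose no such $M$ exists. For each $\nu\in\mathbb N$, choose a counterexample $(\rho_\nu,t_\nu)$ to (A.1) with $M=\nu$. Fix a nonprincipal ultrafilter on $\mathbb N$. "For most $\nu$" will mean for all $\nu$ in some member of the ultrafilter.

**Step 1: a limiting subalgebra.** Call a path $\gamma:[0,1]\to G$ *cheap* if, for every $\eta>0$, there is $M<\infty$ such that for most $\nu$ some continuous path $\gamma_\nu$ satisfies

$$\sup_s\mathsf d_G(\gamma_\nu(s),\gamma(s))\le\eta,\qquad\sup_s\rho_\nu(\gamma_\nu(s))\le Mt_\nu.$$

Cheap paths are closed under pointwise products, pointwise inverses, continuous reparametrizations and uniform limits. Put

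$$\mathfrak l=\{A\in\mathfrak g:\ s\mapsto\exp(sA)\text{ is cheap}\}.$$

Reparametrizations, powers and inverses show that $\mathfrak l$ is closed under real multiples. The limits

$$\exp(s(A+B))=\lim_m\big(\exp\tfrac{sA}m\exp\tfrac{sB}m\big)^m,$$

$$\exp(s[A,B])=\lim_m\big(\exp\tfrac{\sqrt sA}m\exp\tfrac{\sqrt sB}m\exp\tfrac{-\sqrt sA}m\exp\tfrac{-\sqrt sB}m\big)^{m^2}$$

are uniform in $s\in[0,1]$. Hence $\mathfrak l$ is a subalgebra. Let $q=\dim\mathfrak l$ and $j=k-q$. By Lemma A.1, $j\in J$.

**Step 2: volume along $\mathfrak l$.** We show that $V_{\rho_\nu}(M't_\nu)\ge c't_\nu^j$ for most $\nu$, with constants independent of $\nu$. If $q=0$, this follows from $\rho_\nu\le L|\cdot|$.

Otherwise choose a basis $A_1,\dots,A_k$ of $\mathfrak g$ whose first $q$ vectors span $\mathfrak l$. Take the vectors short enough that

$$E(v)=\exp(v_1A_1)\cdots\exp(v_kA_k)$$

is a bi-Lipschitz chart on $(-2,2)^k$. Let $\pi$ consist of the first $q$ coordinates of $E^{-1}$.

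Approximate each of the first $q$ factors using cheapness. For some $M$ and most $\nu$, this gives a continuous map $E_\nu$ from $[0,1]^q$ into the image of the chart, with

$$\rho_\nu(E_\nu(v))\le Mt_\nu,\qquad|\pi E_\nu(v)-v|_\infty\le\tfrac14.$$

For $z\in[\frac14,\frac34]^q$, the map $v\mapsto z+v-\pi E_\nu(v)$ sends $[0,1]^q$ to itself. By Brouwer's theorem it has a fixed point, so $z$ is in the image of $\pi E_\nu$.

Let $z$ range over a grid of mesh $t_\nu/2$. Since $\pi$ is Lipschitz, we obtain at least $t_\nu^{-q}$ points of $\{\rho_\nu\le Mt_\nu\}$ at mutual $\mathsf d_G$-distance at least $c''t_\nu$, for some fixed $c''\in(0,1]$. The $\mathsf d_G$-balls of radius $c''t_\nu/3$ around them are disjoint and lie in $\{\rho_\nu\le(M+L)t_\nu\}$. Their total measure is at least $c't_\nu^{k-q}$, as claimed.

**Step 3: growth across $\mathfrak l$.** We show that, for most $\nu$,

$$V_{\rho_\nu}(u)\le M_j(u/t_\nu)^jV_{\rho_\nu}(t_\nu)\quad\text{for all }0<u\le t_\nu.$$

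For $j=0$ this holds with $M_0=1$. Let $j\ge1$ and suppose that it fails for most $\nu$. Take $\Gamma$ and $r$ from Lemma A.1, and let $v_\nu(s)$ be the path given by Lemma A.2. The path

$$\beta_\nu(s)=\Gamma(v_\nu(0))^{-1}\Gamma(v_\nu(s))$$

starts at $e$, stays in $\{\rho_\nu\le t_\nu\}$, and reaches $\mathsf d_G$-distance at least $r$ from $e$.

Fix an integer $m>1/r$. Stop $\beta_\nu$ when it first reaches distance $1/m$, and reparametrize it on $[0,1]$. By Lemma A.1, its endpoint is $\exp(Z_{\nu,m}/m)$, where $|Z_{\nu,m}|=1$ and $\operatorname{dist}(Z_{\nu,m},\mathfrak l)\ge\frac12$. Concatenate $m$ translates of the stopped path:

$$\alpha\big(\tfrac{i+s}m\big)=\exp(iZ_{\nu,m}/m)\,\beta_\nu(s),\qquad0\le i<m,\quad0\le s\le1.$$

This path is continuous and satisfies $\rho_\nu(\alpha)\le mt_\nu$. It is uniformly within $2/m$ of $s\mapsto\exp(sZ_{\nu,m})$.

Let $Z_m$ be the limit of $Z_{\nu,m}$ along the ultrafilter, and let $Z$ be a limit point of $(Z_m)$. Given $\eta>0$, choose a large $m$ with $Z_m$ close to $Z$. For most $\nu$, the path $\alpha$ is then within $\eta$ of $s\mapsto\exp(sZ)$. Thus $Z\in\mathfrak l$, which contradicts $\operatorname{dist}(Z,\mathfrak l)\ge\frac12$.

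Steps 2 and 3 give (A.1) with one fixed $M$ for most $\nu$. Since (A.1) weakens as $M$ increases, any such $\nu\ge M$ contradicts the choice of $(\rho_\nu,t_\nu)$. ∎

#### A.1.2 Proof of Proposition 4.2

*Upper bound.* The stabilizer varies with $h$, so we must encode it as well as the values of $h$. We do this with a transition table whose size is controlled by Theorem 4.1.

**Words.** Fix an integer $m>k/d_0$ and put $\tau=t^{1/m}$. For $1\le i\le m$, take a $\tau^i$-net of size $O(\tau^{-k})$ in the ball $\{|g|\le\tau^{i-1}\}$. Let $\Sigma$ be the union of these nets, so that $|\Sigma|\lesssim t^{-k/m}$. By successive approximation, each $g\in G$ is within $t$ of a product of $m$ letters of $\Sigma$.

Using (A1), fix for each $x\in\mathcal X$ a point $p(x)\in\mathcal X_t$ and a word of $m$ letters with product $w(x)$, such that

$$\mathsf d(x,w(x)p(x))\le(1+L)t.$$

These choices do not depend on $h$.

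**Tables.** Let $h\in\mathcal H_{\epsilon,\lambda}$. Theorem 4.1 gives $\mu(\mathsf{Stab}_t(h))\ge ct^k$. If $t\ge\epsilon$, it also gives, for some $j\in J$,

$$\mu(\mathsf{Stab}_t(h))\ge c\max\{t^j,\lambda(t/\epsilon)^j\}=ct^j/b_j.$$

In both cases $\mu(\mathsf{Stab}_t(h))\ge c/K(t)$.

The pseudodistance $\mathsf d_h(g,g')=\|h^g-h^{g'}\|_\infty$ is right-invariant, and its closed $t$-balls have measure $\mu(\mathsf{Stab}_t(h))$. By packing, it has a $2t$-net $g_1=e,g_2,\dots,g_Q$ with $Q=\lfloor K(t)/c\rfloor$, allowing repetitions. Assign to $h$ a table

$$T:\{1,\dots,Q\}\times\Sigma\to\{1,\dots,Q\}\quad\text{with}\quad\mathsf d_h(g_ia,g_{T(i,a)})\le2t.$$

The table records only indices, and not the elements $g_i$. The logarithm of the number of possible tables is

$$Q|\Sigma|\log Q\lesssim K(t)\,t^{-k/m}(1+\log(1/t))\lesssim\Phi(t).$$

Start in state $1$ and use $T$ to read the word of $x$ from left to right. Call the final state $i(x)$. Right invariance gives $\mathsf d_h(w(x),g_{i(x)})\le2mt$. Therefore

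$$\big|w(x)^{-1}h(x)-h^{g_{i(x)}}(p(x))\big|\le C_0t,\qquad C_0=1+L+2m. \tag{A.2}$$

**Counting.** Fix $T$. The map $x\mapsto(i(x),p(x))$ depends only on $T$, and it splits $\mathcal X$ into $O(\Phi(t))$ cells. Mark one point in each nonempty cell. By (A.2), for every $h$ with table $T$, the function $w(x)^{-1}h(x)$ oscillates by at most $2C_0t$ on each cell. Suppose two maps with table $T$ differ by at most $t$ at the marked points. Then they differ by at most $C_1t$ everywhere, where $C_1=4C_0+1$.

Now let $\mathcal B\subset\mathcal H_{\epsilon,\lambda}$ have diameter at most $2C_1t$. At each marked point, the values of its members can be split into $O(1)$ sets of diameter at most $t$. Sort the members of $\mathcal B$ first by table and then by these sets. This splits $\mathcal B$ into $\exp(O(\Phi(t)))$ pieces of diameter at most $C_1t$.

Apply this refinement at the scales $2^It,\dots,2t,t$, where $2^It\in(\frac12,1]$. The first application is allowed because the whole class has diameter at most $2$. The logarithm of the final number of pieces is at most

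$$C\sum_{i=0}^I\Phi(2^it)\le C\Phi(t)\sum_{i\ge0}2^{-id_0}\lesssim\Phi(t).\qquad∎$$

The lower bound follows from Lemma A.3 below, for which we need two constructions.

**Tubes.** For each $j\in J$, fix a closed subgroup $H_j$ of codimension $j$. Its $r$-neighbourhood has measure at least $cr^j$ for $r\le1$, and equals $G$ for $r\ge1$. Hence there is $\theta_0>0$ such that, for $j\in J\setminus\{0\}$ and $\lambda\in(0,1]$,

$$S_{j,\lambda}=\{g:\theta_0\operatorname{dist}(g,H_j)\le\lambda^{1/j}\}\quad\text{satisfies}\quad\mu(S_{j,\lambda})\ge\lambda. \tag{A.3}$$

**Lifts.** Assume (A2) and fix a unit vector $y_0\in\mathcal Y$. Let $f$ be a real function on $G\times[0,1]^{d_0}$ that vanishes outside $G\times[\frac14,\frac34]^{d_0}$. Define $h_f(\Psi(g,z))=f(g,z)\,gy_0$, and set $h_f=0$ off the image of $\Psi$.

The set $\Psi(G\times[\frac14,\frac34]^{d_0})$ is at positive distance from the complement of the image. So $h_f$ is a 1-Lipschitz map into $\mathcal Y$ whenever $\|f\|_\infty$ and $\mathsf{Lip}(f)$ are below a fixed constant. Moreover,

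$$\mathsf{ee}(h_f,g')=\sup_{g,z}|f(g'g,z)-f(g,z)|.$$

Fix also a Lipschitz cutoff $\chi$ that equals $1$ on $[\frac13,\frac23]^{d_0}$ and vanishes outside $[\frac14,\frac34]^{d_0}$.

**Lemma A.3.** *Assume (A2). There is a constant $\theta>0$ such that, for each $t\in(0,1]$, there are $N\ge\max\{2,c\Phi(t)\}$ points $x_i$ and maps $h_\sigma\in\mathcal H_{\epsilon,\lambda}$, $\sigma\in\{\pm1\}^N$, with*

$$|h_\sigma(x_i)|=\theta(1+\sigma_it/12).$$

*The common $\epsilon$-stabilizer of these maps has density at least $\lambda$.*

*Proof.* If $t<\epsilon$, take $j=k$ and $a=1$. Otherwise let $j$ attain the maximum in $K(t)$, and take $a=b_j^{1/j}$, or $a=1$ if $j=0$. In every case $a\le1$ and $K(t)=(a/t)^j$. Put $H=H_j$, and consider the pseudodistance

$$\Delta((g,z),(g',z'))=\max\{a\operatorname{dist}(Hg,Hg'),\ |z-z'|_\infty\}.$$

The quotient $H\backslash G$ is a compact Riemannian manifold of dimension $j$. It contains at least $c(a/t)^j$ points that are $(t/a)$-separated. Combine their representatives with a grid of mesh $t/3$ in $[\frac13,\frac23]^{d_0}$. This gives $N\ge\max\{2,c\Phi(t)\}$ points $p_i$ at mutual $\Delta$-distance at least $t/3$. Define

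$$f_\sigma=\theta\Big(\chi+\sum_i\sigma_i\big(t/12-\Delta(\cdot,p_i)\big)_+\Big),\qquad h_\sigma=h_{f_\sigma},\qquad x_i=\Psi(p_i).$$

The summands have disjoint supports inside $G\times[\frac14,\frac34]^{d_0}$. Their sum is 2-Lipschitz for $\Delta$ and is bounded by $t/12$. For a small constant $\theta\le\min\{1,\theta_0\}/2$, each $h_\sigma$ is therefore a 1-Lipschitz map into $\mathcal Y$ with the stated values.

Since $\operatorname{dist}(Hg'g,Hg)=\operatorname{dist}(g',H)$, we have

$$\mathsf{ee}(h_\sigma,g')\le2\theta\min\{t,\ a\operatorname{dist}(g',H)\}.$$

If $t<\epsilon$ or $j=0$, this is at most $\epsilon$ on all of $G$. Otherwise it is at most $a\lambda^{1/j}\le\epsilon$ on $S_{j,\lambda}$, and (A.3) applies. ∎

The $2^N$ maps $h_\sigma$ are $(\theta t/6)$-separated. This completes the proof of Proposition 4.2.

#### A.1.3 Proof of Theorem 4.3

For $s\in\{0,2\}$ we have $R_s\le1$, and

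$$\Phi(t)\le nt^s\ \text{ at }t=R_s,\qquad\Phi(t)\ge nt^s\ \text{ at }t=R_s/2. \tag{A.4}$$

For the first inequality, if $t\ge\epsilon$, use $b_jt^{-d_0-j-s}\le n$ for all $j\in J$. If $t<\epsilon$, then (4.1) forces $t\ge n^{-1/(d+s)}$.

For the second, suppose that the maximum in (4.1) is the term indexed by $j$. Then $\Phi(t)\ge b_jt^{-d_0-j}\ge nt^s$. If it is the first term, then $t<\epsilon$ and $\Phi(t)=t^{-d}\ge nt^s$.

*Upper bound.* We have $\|\ell_h-\ell_{h'}\|_\infty\le4\|h-h'\|_\infty$. Symmetrization and Dudley's bound [22, Ch. 4–5] give, for every $\alpha\ge0$,

$$\mathbb E\,\mathsf{GenErr}(\mathcal F)\lesssim\alpha+n^{-1/2}\int_\alpha^\infty\sqrt{\log\mathcal N(\mathcal F,u,\|\cdot\|_\infty)}\,du, \tag{A.5}$$

where $\mathcal N$ is the covering number. For $u\ge t$ we have $\Phi(u)\le(t/u)^{d_0}\Phi(t)$. Since $d_0>2$,

$$\int_t^1\sqrt{\Phi(u)}\,du\lesssim t\sqrt{\Phi(t)}. \tag{A.6}$$

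Take $t=R_0$ and $\alpha=C_1t$. Proposition 4.2 and (A.4) bound the right side of (A.5) by a multiple of $t+t\sqrt{\Phi(t)/n}\le2R_0$.

*Lower bound.* We treat both values of $s$, since $s=2$ is needed later. Apply Lemma A.3 at $t=R_s/2$. If $N>n$, keep only $n$ of the points and fix the remaining signs. By (A.4), the number of retained points satisfies

$$2\le N\le n,\qquad N\gtrsim nt^s.$$

Let $\mathcal D_0$ have $X$ uniform on these points and $Y=0$. Let $\xi_i$ be $1/N$ minus the empirical frequency of $x_i$. Under $\mathcal D_0$,

$$(P-P_n)\ell_h=\sum_i\xi_i|h(x_i)|^2,\qquad\sum_i\xi_i=0.$$

The centred binomial variable $-n\xi_i$ has variance $v\ge n/(2N)\ge\frac12$, and fourth moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|n\xi_i|\ge\sqrt{v/5}$. Thus $\mathbb E\|\xi\|_1\gtrsim\sqrt{N/n}$. With $\sigma_i=\operatorname{sign}\xi_i$, ties broken arbitrarily,

$$\mathbb E\sum_i\xi_i|h_\sigma(x_i)|^2=\frac{\theta^2t}6\,\mathbb E\|\xi\|_1\ge c_2\,t\sqrt{N/n} \tag{A.7}$$

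for a constant $c_2>0$. For $s=0$, the right side is at least $cR_0$. ∎

### A.2 Proof of Proposition 5.1

If $\epsilon^*\le\epsilon$, then $y^*\in\mathcal H_{\epsilon,\lambda}$. Assume $\epsilon^*>\epsilon$, and put $\rho=\mathsf{ee}(y^*,\cdot)$. We claim that

$$\max_G\rho\lesssim\min\{1,\epsilon^*\lambda^{-1/\kappa}\}. \tag{A.8}$$

Let $c\le1$ be the constant of Theorem 4.1, and set $t=(2/c)\epsilon^*\lambda^{-1/\kappa}$. Since $\rho\le2$, we may assume $t\le1$. Apply Theorem 4.1 at $t$. If $j\ge\kappa$, then

$$V_\rho(t)\ge c(t/\epsilon^*)^\kappa\lambda\ge2,$$

which is impossible. So $j=0$ and $V_\rho(t)\ge c$. By packing, at most $1/c$ closed $\rho$-balls of radius $2t$ cover $G$. As $G$ is connected, their intersection graph is connected. Hence $\max\rho\le4t/c$, which proves (A.8).

The average $\bar y=\int(y^*)^g\,d\mu(g)$ is equivariant, 1-Lipschitz and $\mathcal Y$-valued, and $\|y^*-\bar y\|_\infty\le\max\rho$. Consider the convex combination

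$$h=\bar y+\frac{\epsilon}{\epsilon^*}(y^*-\bar y).$$

It satisfies $\mathsf{ee}(h,\cdot)=(\epsilon/\epsilon^*)\rho$, so $h\in\mathcal H_{\epsilon,\lambda}$. By (A.8),

$$\|h-y^*\|_\infty\lesssim\Big(1-\frac\epsilon{\epsilon^*}\Big)\min\{1,\epsilon^*\lambda^{-1/\kappa}\}=\frac{\epsilon^*-\epsilon}{\max\{\epsilon^*,\lambda^{1/\kappa}\}}.\qquad∎$$

### A.3 Proof of Theorem 5.2

Put $H=H_j$ and $a=\min\{1,\epsilon_1\lambda^{-1/j}\}$. The hypothesis then reads $\epsilon\le ca\lambda^{1/j}$. For a small constant $\theta\le\theta_0$, let

$$y^*=h_f,\qquad f(g,z)=\theta a\,\chi(z)\operatorname{dist}(g,H).$$

Then $\mathsf{ee}(y^*,g)\le\theta a\operatorname{dist}(g,H)$, so $y^*\in\mathcal H_{\epsilon_1,\lambda}$ by (A.3).

Let the law of $X$ be the image under $\Psi$ of the product of $\mu$ and Lebesgue measure, and let $Y=y^*(X)$. The law of $X$ is $G$-invariant. Write $\|\cdot\|_2$ for its $L^2$ norm. Then $\|(y^*)^g-y^*\|_2=a\,\omega(g)$, where

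$$\omega(g)=\theta\|\chi\|_{L^2}\,\big\|\operatorname{dist}(g\,\cdot,H)-\operatorname{dist}(\cdot,H)\big\|_{L^2(\mu)}.$$

The function $\omega$ is continuous. It is positive off $H$, because the two continuous functions being compared then differ at $e$. Take $\Gamma$ from Lemma A.1 for the subgroup $H$. By compactness, there is a constant $\omega_0>0$ such that

$$\omega(\Gamma(v)^{-1}\Gamma(v'))\ge4\omega_0\quad\text{whenever }v,v'\text{ lie on opposite faces.}$$

Suppose that $h$ is as in the statement and $\|h-y^*\|_2\le t:=a\omega_0$. Since translation is continuous in $L^2$, the function $\rho(g)=\|h^g-h\|_2$ is a length. It satisfies $V_\rho(\epsilon)\ge\lambda$. For $v,v'$ on opposite faces, the triangle inequality gives

$$\rho(\Gamma(v)^{-1}\Gamma(v'))\ge4t-2t>t.$$

So no path as in Lemma A.2 exists. For $c\le\omega_0$ we have $\epsilon\le t$, and that lemma yields

$$\lambda\le V_\rho(\epsilon)\le M_j(\epsilon/t)^j\le M_j(c/\omega_0)^j\lambda.$$

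This is false for small $c$. Therefore $\|h-y^*\|_2^2>\omega_0^2a^2$. ∎

### A.4 Proof of Theorem 6.1

(a) The bound in expectation follows from Theorem 4.3 and Proposition 5.1. Losses lie in $[0,4]$, so changing one sample changes $\mathsf{GenErr}$ by at most $4/n$. McDiarmid's inequality gives the deviation term.

(b) Put $t=R_2$. Let $\mathcal F_n$ contain one member of each piece in Proposition 4.2. Then

$$\mathsf{AppErr}(\mathcal F_n)\le2\,\mathsf{AppErr}(\mathcal H_{\epsilon,\lambda})+2C_1^2t^2.$$

Also, $\log\mathcal N(\mathcal F_n,C_1u,\|\cdot\|_\infty)\lesssim\Phi(\max\{u,t\})$ for $u\le1$. Apply (A.5) with $\alpha=0$, followed by (A.6) and (A.4):

$$\mathbb E\,\mathsf{GenErr}(\mathcal F_n)\lesssim t\sqrt{\Phi(t)/n}\le t^2.$$

We conclude as in (a).

(c) If $y^*\in\mathcal H_{\epsilon,\lambda}$, then $\epsilon^*\le\epsilon$, so (a) and (b) give the upper bounds. The first lower bound is (A.7) with $s=0$, since the target of $\mathcal D_0$ is $0\in\mathcal H_{\epsilon,\lambda}$.

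For the second, use the construction of Section A.1.3 with $s=2$ and $t=R_2/2$. Let $\mathcal D_\sigma$ have $X$ uniform on the points $x_i$ and $Y=h_\sigma(X)$. Let $\mathcal F$ be any nonempty class, and put $\eta=c_2/4$. Both $\mathsf{AppErr}(\mathcal F)$ and $\mathbb E\,\mathsf{GenErr}(\mathcal F)$ are nonnegative. So we are done if $\mathsf{AppErr}(\mathcal F)\ge\eta^2t^2$ under some $\mathcal D_\sigma$.

Otherwise, for each $\sigma$ choose $h'_\sigma\in\mathcal F$ with

$$\sum_i|h'_\sigma(x_i)-h_\sigma(x_i)|^2\le N\eta^2t^2.$$

Now sample from $\mathcal D_0$. By the Cauchy–Schwarz inequality, for every $\sigma$,

$$\Big|\sum_i\xi_i\big(|h'_\sigma(x_i)|^2-|h_\sigma(x_i)|^2\big)\Big|\le2\eta t\sqrt N\,\|\xi\|_2.$$

Since $\mathbb E\|\xi\|_2\le n^{-1/2}$, the bound (A.7) gives

$$\mathbb E\,\mathsf{GenErr}(\mathcal F)\ge(c_2-2\eta)\,t\sqrt{N/n}\gtrsim t^2.\qquad∎$$

## B Examples

**Point clouds.** Let $SO(3)$ act on ordered configurations of $m\ge2$ points in the unit ball of $\mathbb R^3$. A rotation moves the first point to the first axis and the second into the first coordinate plane. This gives (A1) with $d_0=3m-3$. The action is free where the first two points are linearly independent, and a tube around such an interior orbit gives (A2). Here $J=\{0,2,3\}$. By (4.3), the rate for exact equivariance persists precisely when $\epsilon\lesssim\sqrt\lambda\,n^{-1/d_0}$.

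**Two groups of equal dimension.** Take $\epsilon=\lambda=1/n$, so that (1.1) is vacuous. For $SO(3)$ we have $R_0=n^{-1/d_0}$. For the torus $\mathbb T^3$ we have $J=\{0,1,2,3\}$ and $R_0=n^{-1/(d_0+1)}$. Thus no formula that depends on the group only through its dimension can be sharp.

**Every codimension matters.** Fix $j\in J$, and take $\epsilon=1/n$ and $\lambda=n^{-j}$. Then $b_i=1$ for $i\le j$, and $b_i=n^{j-i}$ for $i>j$. Hence $R_0=n^{-1/(d_0+j)}$, and all other terms in (4.1) are of smaller order. No element of $J$ can be dropped from the formula.

## C Discussion of the approximation bound in [1]

Theorem 5.2 of [1] states that some class with stabilizer density at least $\lambda$ approximates Lipschitz targets with error at most $(C\lambda^{1/k}-\epsilon)_+^2$. The bound is conjectured there to be sharp, and it supplies the last term of (1.1). Our Theorem 5.2 shows that it fails for small $\lambda$. There is also an elementary counterexample.

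Let $G=\mathcal X=\mathbb R/\mathbb Z$, with trivial action on $\mathcal Y=[-1,1]$. Let $X$ be uniform and $y^*(x)=\sin(2\pi x)/(2\pi)$. Suppose that $\mathsf{Stab}_\epsilon(h)$ has measure at least $\lambda$, and fix an integer $m>1/\lambda$. Choose a compact subset of the stabilizer with measure above $1/m$. By Kemperman's inequality, its $m$-fold sum is compact and has full measure, so it is the whole circle.

It follows that $h$ oscillates by at most $m\epsilon$, and therefore

$$\|h-y^*\|_2\ge\frac1{2\sqrt2\,\pi}-m\epsilon.$$

As $\epsilon\to0$, the resulting lower bound on the approximation error tends to $1/(8\pi^2)$ for every $\lambda$. The stated upper bound is $O(\lambda^2)$.

The proof in [1] chooses the values of the hypothesis separately on translates of the stabilizer, as one may do for the orbits of a subgroup. For a general stabilizer these translates overlap, and the constraints pass from one translate to the next.
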